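\documentclass[11pt]{article}
\usepackage{amsfonts,amsmath,amsthm,amssymb,fullpage}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\var}{vars}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Ext}{Ext}
\def\E{\mathop{\mathrm{E}}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\eps}{\epsilon}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\bits}{\{-1,1\}}
\newcommand{\one}{\mathbf{1}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\myalg}[2]{\begin{center}\fbox{\parbox{5.8in}{Algorithm #1. #2}}\end{center}}

\title{Decision trees with perturbed leaves are learnable\\ from every smooth distribution}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the learning of decision trees from random examples whose bits are dependent. We assume only that each bit, given all the others, takes each value with probability at least a constant $c$. Every distribution has this property once its bits are flipped at a small constant rate. We show that under any such distribution, unknown to the learner, an arbitrary tree becomes learnable when its leaves are slightly perturbed. If the probability of a positive label at each leaf is moved by a random amount of order $\sigma$, then a tree of size $s$ and any depth can be properly learned in time $\poly(n,s,1/\sigma,1/\eps,1/\delta)$. If instead a random constant fraction of the leaves of a Boolean tree are relabeled, and the examples are noiseless, then polynomial-size trees can be PAC-learned to any constant error in time $n^{O((\log\log n)^3)}$. Neither algorithm uses queries or learns the distribution.
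\end{abstract}

\section{Introduction}

No polynomial-time algorithm is known for learning decision trees from random examples, even under the uniform distribution. Kalai and Teng \cite{KT} showed that this difficulty is fragile: every tree is learnable from a product distribution whose biases have been randomly perturbed. Their proof needs independent bits. They closed by asking what can be done for an {\em arbitrary} distribution whose bits have been flipped at small rates. Such a distribution may conceal codes, clusters and noisy parities, so a learner cannot count on recovering it or on computing an orthonormal basis for it.

We give a polynomial-time smoothed analysis for distributions of this kind. The distribution and the flip rates may be adversarial, provided the rates are bounded away from $0$ and $1$. The tree is adversarial too. The parameters we perturb are the values at its leaves.

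\subsection{Related work}

In Valiant's model \cite{V}, size-$s$ trees can be learned in time $n^{O(\log s)}$ \cite{EH}. Vardi \cite{Va} shows that this is nearly optimal under an exponential form of the LWE assumption. With membership queries, polynomial time suffices under the uniform distribution \cite{KM}. Awasthi, Feldman and Kanade \cite{AFK} use local queries under the class of distributions considered here. Jackson and Servedio \cite{JS} learn {\em random} trees of logarithmic depth from uniform examples. Random trees are hard for statistical queries when the distribution is arbitrary \cite{AEKR}.

Smoothed analysis is due to Spielman and Teng \cite{ST}. The result of \cite{KT} was extended to DNF formulas and to agnostic learning by Kalai, Samorodnitsky and Teng \cite{KST} (see also \cite{F}), still for product distributions. The closest work on dependent bits is that of Chandrasekaran and Klivans \cite{CK}. They learn $O(\log n)$-juntas under Markov random fields that have a dependency graph of logarithmic degree and a perturbed external field. Our perturbation is different from theirs. It allows us to handle all trees, with no assumption about a dependency graph.

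\subsection{Main results}

Call a distribution on $\bits^n$ {\em $c$-smooth} if each bit, conditioned on any values of the other bits, takes each value with probability at least $c$. For example, draw $x$ from any distribution at all, and independently flip each $x_i$ with probability $a_i$ if $x_i=1$ and $b_i$ if $x_i=-1$. The result is $c$-smooth whenever all $a_i,b_i\in[c,1-c]$. The uniform distribution is smooth, as is every Markov random field of constant width, of any order and on any graph.

In the first theorem, each leaf of the tree carries a number in $[-1,1]$, the expected label of the examples that reach it.

\begin{theorem}\label{th:main}
Fix $c\in(0,1/2]$. There is an algorithm $L$ with the following guarantee. Let $\sigma,\eps,\delta\in(0,1)$, let $\cD$ be any $c$-smooth distribution, and take any size-$s$ decision tree with leaf values $\bar\theta_\ell\in[-1,1-\sigma]$. Add to each $\bar\theta_\ell$ an independent uniform $\Delta_\ell\in[0,\sigma]$, and let $F$ be the function computed by the resulting tree. Given independent examples $(x,y)\in\bits^n\times\bits$ with $x\sim\cD$ and $\E[y\mid x]=F(x)$, algorithm $L$ runs in time $\poly(ns/(\sigma\eps\delta))$ and outputs a decision tree $h$ of size at most $s$. With probability at least $1-\delta$ over $\Delta$, the examples and the coins of $L$,
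$$\E_{x\sim\cD}[(h(x)-F(x))^2]\le\eps.$$
\end{theorem}

For instance, let $f$ be any Boolean tree and $\sigma\le1/2$, and let each leaf mislabel its examples at its own rate, drawn uniformly from $[0,\sigma/2]$. Then $\sgn(h)$ is a tree of size at most $s$ that differs from $f$ with probability at most $4\eps$. The rates may be inverse-polynomially small. The dependence on $\sigma$ cannot be made polylogarithmic without solving the uniform-distribution problem, since $o(1/\sigma)$ examples are unlikely to contain any mislabeled one.

The second theorem has no label noise. The perturbation is applied once, and the result is an ordinary Boolean tree.

\begin{theorem}\label{th:bool}
Fix $c\in(0,1/2]$. Let $n,s\ge2$, let $\sigma,\eps,\delta\in(0,1/2]$, and let $\cD$ be any $c$-smooth distribution. Take any size-$s$ Boolean decision tree, negate each leaf independently with probability $\sigma$, and call the result $f$. There is an algorithm that, from examples $(x,f(x))$ with $x\sim\cD$, outputs a DNF formula $h$ such that $\Pr_\cD[h\ne f]\le\eps$, with probability at least $1-\delta$ over $f$, the examples and its coins. Its running time is $(ns)^{O(u^3)}$, where $u=\log\frac{\log(ns)}{\sigma\eps\delta}$.
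\end{theorem}

For $s=\poly(n)$ and $\sigma,\eps,\delta\ge1/\poly(\log n)$, this is $n^{O((\log\log n)^3)}$.

Both algorithms are told only the numerical parameters, and they know nothing else about $\cD$ or the tree. The proofs use smoothness only at the bits that the tree reads. The theorems do not settle the question of \cite{KT} in its literal form, in which the flip rates are random and the tree is left untouched.

\subsection{The approach}

Like the algorithm of \cite{KT}, ours grows a list of features from short to long. The features are conjunctions, and the goal is a short list containing the conjunction of every shallow node of the tree. Each round extends the listed conjunctions and then prunes the extensions. With dependent bits, pruning faces two obstacles.

First, there is no Parseval inequality: superpolynomially many irrelevant conjunctions may correlate with the label. Orthogonalizing the candidates restores the inequality, but it may leave almost nothing of a correct candidate. We show that few candidates can be lost in this way. Under a smooth distribution, a conjunction is close to the span of some others only if a {\em constant number} of them cover all of its variables. The covered candidates are few enough to keep without testing. The rest can be orthogonalized in long chains, each retaining a constant fraction of its norm.

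Second, the orthogonalized features depend on earlier labels, and hence on the perturbation. They might be chosen so as to cancel a correct coefficient. The remedy is to use few labels at first and more in each round. If $N$ examples have reached a node, then a common shift of size $1/\sqrt N$ in the leaves below it is still undetermined. That shift moves the node's coefficient, however the features were chosen, so a somewhat larger sample is likely to detect the coefficient. Limiting what early rounds can reveal is a familiar principle in adaptive data analysis \cite{DFH}.

The sample must grow by more than a constant factor per round, which is too costly over $k$ levels of the tree. We therefore nest two searches of about $\sqrt k$ rounds each. All the inner searches reuse the same examples.

\section{Organization}

Section \ref{sec:prelim} fixes notation. Section \ref{sec:key} proves the covering property and derives the pruning procedure. Section \ref{sec:alg} proves Theorem \ref{th:main}, and Section \ref{sec:bool} proves Theorem \ref{th:bool}. Section \ref{sec:conc} lists open problems.

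\section{Preliminaries}\label{sec:prelim}

By decreasing $c$, we may assume that $1/c$ is an integer. Constants in $O(\cdot)$ and $\poly(\cdot)$ depend only on $c$, and $\log$ is base $2$. Inner products and norms are those of $L^2(\cD)$. Smoothness says that if $x$ and $x'$ differ in one bit, then
\begin{equation}\label{eq:smooth}
\cD(x')\ge\frac{c}{1-c}\,\cD(x).
\end{equation}

A {\em term} $T$ is a conjunction of literals on distinct variables, viewed as a $\{0,1\}$-valued function. Its set of variables is $\var(T)$, its length is $|T|$, and its mass is $p(T)=\E[T]=\|T\|^2$. The empty term is the constant $1$. Conditioning on one bit at a time gives
$$c^{|T|}\le p(T)\le(1-c)^{|T|}.$$
The same bounds hold after conditioning on any bits outside $\var(T)$. All terms handled by our algorithms have length at most a parameter $k\ge1$.

A {\em batch} is a sequence of fresh examples in which each label has been replaced, with probability $1/2$, by a uniformly random sign. If the original labels have conditional mean $F(x)$, then a label $y$ in a batch has likelihood $\frac12(1+yF(x)/2)$, which lies in $[1/4,3/4]$.

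\subsection{Decision trees}

The size of a tree is its number of leaves, and no variable is repeated on a path. For a node $v$, let $T_v$ be the term satisfied by the inputs that reach $v$, and put $p(v)=p(T_v)$. A tree with leaf values $\theta_\ell$ computes $\sum_\ell\theta_\ell T_\ell$. Let $\one_v$ be the vector, indexed by leaves, that indicates the leaves below $v$. Adding $z\one_v$ to the leaf values adds $zT_v$ to the function.

\section{Terms under smooth distributions}\label{sec:key}

Say that $T$ is {\em $(q,r)$-covered} by a collection of terms if there are $q$ members, with repetition allowed, whose variables together include all but at most $r$ variables of $T$. The empty collection covers nothing. The analysis rests on the next lemma, whose bounds do not depend on the size of the collection.

\begin{lemma}\label{lem:far}
Let $\cD$ be $c$-smooth, let $|T|\le k$, and let $g$ be a linear combination of terms $T_1,\dots,T_j$.
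\begin{enumerate}
\item[(a)] If these terms do not $(1/c,0)$-cover $T$, then $\|T-g\|^2\ge c\,p(T)$.
\item[(b)] Let $\gamma\in(0,1)$, $q=\lceil\frac2c\ln 2k\rceil$ and $r=\lceil\frac8c\ln\frac1\gamma\rceil$. If these terms do not $(q,r)$-cover $T$, then $\|T-g\|^2\ge(1-\gamma)p(T)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $U=\var(T)$, and let $S\subseteq U$ contain each element independently with probability $c$. Let $P$ be the probability that $S\subseteq\var(T_i)$ for some $i$. We first show that
\begin{equation}\label{eq:far}
\|T-g\|^2\ge(1-P)\,p(T).
\end{equation}
Write $x=(a,z)$, where $a$ consists of the bits in $U$, and let $a^*$ be the assignment satisfying $T$. Let $\nu$ be the product distribution on $\bits^U$ in which each bit differs from $a^*$ with probability $c$. Repeated use of (\ref{eq:smooth}) gives $\cD(a,z)\ge\cD(a^*,z)\,\nu(a)/\nu(a^*)$. Hence
$$\|T-g\|^2\ge\sum_z\frac{\cD(a^*,z)}{\nu(a^*)}\E_{a\sim\nu}\left[(T(a)-g(a,z))^2\right].$$
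Expand in the orthonormal Fourier basis of $\nu$. Each literal of $T$ has mean $1-c$ and variance $c(1-c)$. So the squared coefficient of $T$ on a set $S$ is
$$(c(1-c))^{|S|}(1-c)^{2|U\setminus S|}=\nu(a^*)\,c^{|S|}(1-c)^{|U\setminus S|}.$$
The coefficient of $g(\cdot,z)$ on $S$ is zero unless $S\subseteq\var(T_i)$ for some $i$. The expectation above is therefore at least $\nu(a^*)(1-P)$, and summing over $z$ gives (\ref{eq:far}).

For (a), assign the elements of $U$ independently and uniformly to $1/c$ parts. Each part is distributed as $S$. Since $T$ is not covered, there is always a part contained in no $\var(T_i)$. The union bound gives $(1-P)/c\ge1$.

For (b), suppose that $P>\gamma$. For any $W\subseteq U$ with $|W|>r$, the Chernoff bound gives $\Pr[|S\cap W|<c|W|/2]\le e^{-c|W|/8}<\gamma$. So some $\var(T_i)$ contains at least a $c/2$ fraction of $W$. Apply this repeatedly to the uncovered part of $U$. Since $k(1-c/2)^q<1$, at most $r$ variables remain after at most $q$ steps, contrary to assumption.
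\end{proof}

We turn this into a pruning procedure with parameters $q,r,M,m_*,B$ and $\lambda$. A {\em chain} is a sequence of $M$ terms, none of which is $(q,r)$-covered by its predecessors. The procedure uses an unlabeled sample. We call that sample {\em accurate} if it estimates $\E[TT']$ to within $\lambda/M$ for all terms $T,T'$ of length at most $k$. By Hoeffding's inequality, $O((M/\lambda)^2(k\log 2n+\log(1/\beta)))$ points are accurate with probability at least $1-\beta$.

\myalg{{\sc Prune}}{

Inputs: a set $\cC$ of terms, an unlabeled sample, and a batch of size $m\le m_*$.
\begin{enumerate}
\item Greedily move terms from $\cC$ into a sequence, each time taking a term that the sequence does not $(q,r)$-cover. Whenever the sequence has $M$ terms, set it aside as a chain and start a new one. When no move is possible, call the unfinished sequence and the rest of $\cC$ the {\em leftovers}.
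\item For each chain $T_1,\dots,T_M$, let $K=\hat G+2\lambda I$, where $\hat G$ is the Gram matrix of the chain on the unlabeled sample. Apply Gram--Schmidt to the standard basis $e_1,\dots,e_M$ in the inner product given by $K$, obtaining orthonormal $\alpha_1,\dots,\alpha_M$. Put $\psi_j=\sum_i(\alpha_j)_iT_i$.
\item Split the batch into $B$ equal blocks. Estimate each $Z_j=\E[y\psi_j(x)]=\frac12\langle F,\psi_j\rangle$ by the median of the block averages.
\item Output the leftovers and, from each chain, the $m_*$ terms whose estimates are largest in magnitude.
\end{enumerate}}

Choices and ties are resolved in a fixed order. The chains and the functions $\psi_j$ do not depend on the batch. The squares of the estimates are rational and can be computed exactly, so the running time is polynomial in $M^q$ and the size of the input.

All the leftovers are covered by a single sequence of fewer than $M$ terms. A covered term is specified by $q$ members of that sequence, one of three states for each of their variables, and at most $r$ further literals. Therefore
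\begin{equation}\label{eq:size}
|\text{\sc Prune}(\cC)|\le\frac{m_*}{M}|\cC|+(3^kM)^q(2n+1)^r.
\end{equation}

\begin{lemma}\label{lem:prune}
Suppose that $|F|\le1$ and the unlabeled sample is accurate. Let $T_j$ belong to a chain, and put $\tau=2\sqrt{B/m}$.
\begin{enumerate}
\item[(a)] We have $\|\psi_j\|\le1$ and $\langle\psi_j,T_j\rangle\ge d_j-3\sqrt\lambda$, where $d_j$ is the distance from $T_j$ to the span of its predecessors.
\item[(b)] If $|Z_j|>3\tau$, then $T_j$ is output with probability at least $1-Me^{-B/8}$ over the batch.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $G$ be the true Gram matrix of the chain. Accuracy gives $G+\lambda I\preceq K\preceq G+3\lambda I$. Since $G\preceq K$, we have $\|\sum_ib_i\psi_i\|^2\le\sum_ib_i^2$ for all real $b_i$. Thus $\|\psi_i\|\le1$ and, by duality, $\sum_iZ_i^2\le1/4$.

The number $\alpha_j^\top Ke_j$ is the $K$-distance from $e_j$ to the span of $e_1,\dots,e_{j-1}$, so it is at least $d_j$. Since $K\succeq\lambda I$, the Euclidean norm of $\alpha_j$ is at most $\lambda^{-1/2}$. Part (a) follows from
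$$\langle\psi_j,T_j\rangle=\alpha_j^\top Ke_j-\alpha_j^\top(K-G)e_j\ge d_j-3\sqrt\lambda.$$

A block average has variance at most $B/m=\tau^2/4$, so it errs by more than $\tau$ with probability at most $1/4$. By Hoeffding's inequality, all $M$ medians in the chain are within $\tau$ of their targets except with probability $Me^{-B/8}$. In that case the estimate of $Z_j$ exceeds $2\tau$ in magnitude. Any estimate this large has $|Z_i|>\tau$, and there are at most $1/(4\tau^2)\le m_*$ such $i$.
\end{proof}

\section{Algorithm}\label{sec:alg}

The main step is to find the nodes of the tree. This can be done even when the perturbation is added to an arbitrary function.

\begin{theorem}\label{th:find}
Let $\cD$ be $c$-smooth, let $\sigma,\delta\in(0,1)$, and fix a size-$s$ tree and a function $F_0$. Let the labels have conditional mean $F=F_0+\sum_\ell\Delta_\ell T_\ell$, where $\Delta$ is uniform on $[0,\sigma]^s$, and assume $|F|\le1$ for every such $\Delta$. Algorithm {\sc Find} below runs in time $\poly(2^kns/(\sigma\delta))$. With probability at least $1-\delta$, its output contains $T_v$ for every node $v$ of depth at most $k$.
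\end{theorem}

Let $t$ be the least integer such that $t^2\ge k+\log\frac{ns}{\sigma\delta}$ and $t\ge t_0$, where $t_0$ is a sufficiently large constant depending on $c$. Put
$$B=2^t,\qquad R=4t,\qquad\eta=2^{-4t^2},\qquad m_i=c^{-k}\eta^{-2}B^{4i}\quad(i=0,\dots,2R).$$
We run {\sc Prune} with $q=1/c$, $r=0$, $m_*=m_{2R}$ and $\lambda=c^{k+1}/36$.

\myalg{{\sc Grow}$(T,\Ext,E,i_0)$}{

Here $\Ext$ maps each term to a set of at most $E$ terms.
\begin{enumerate}
\item Let $\cL:=\{T\}$ and $M:=REm_*$.
\item For $i=i_0+1,\dots,i_0+R$, apply {\sc Prune} to $\bigcup_{T'\in\cL}\Ext(T')$ using batch $i$, and add the result to $\cL$.
\item Output $\cL$.
\end{enumerate}}

By (\ref{eq:size}), a round multiplies $|\cL|$ by at most $1+1/R$ and then adds at most $(3^kM)^{1/c}$. So the output has at most $\Phi(E)=6R(3^kREm_*)^{1/c}$ terms.

\myalg{{\sc Find}}{
\begin{enumerate}
\item Draw batches $1,\dots,2R$ of sizes $m_1,\dots,m_{2R}$. Draw one unlabeled sample, large enough to be accurate for $M=R\,\Phi(2n)m_*$ with probability $1-\delta/4$.
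\item Let $\Ext_1(T)$ be the set of terms of length at most $k$ obtained by adding one literal to $T$.
\item Let $\Ext_2(T)=\text{\sc Grow}(T,\Ext_1,2n,0)$.
\item Output $\text{\sc Grow}(1,\Ext_2,\Phi(2n),R)$.
\end{enumerate}}

Every evaluation of $\Ext_2$ uses the same batches $1,\dots,R$. All sample sizes, chain lengths and list sizes are $2^{O(t^2)}$, which gives the stated running time.

The next lemma plays the role that anti-concentration of polynomials plays in \cite{KT}. It holds conditionally on the examples seen so far, so it applies to features chosen from those examples. Call $\Delta$ {\em interior} if it lies in $[\eta,\sigma-\eta]^s$.

\begin{lemma}\label{lem:anti}
Condition on any outcome of some batches in which at most $N$ examples reach the node $v$, where $N\ge\eta^{-2}$. Let $Z$ be an affine function with $Z(\Delta+z\one_v)=Z(\Delta)+\kappa z$. Let $J$ be a positive integer and $\tau>0$, with $\kappa>6\tau J\sqrt{2N}$. Then the conditional probability that $\Delta$ is interior and $|Z(\Delta)|\le3\tau$ is at most $1/J$.
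\end{lemma}

\begin{proof}
The conditional density of $\Delta$ on $[0,\sigma]^s$ is proportional to $\Lambda(\Delta)=\prod(1+yF(x)/2)$, where the product is over the examples. Let $\Delta$ be interior and $0\le z\le1/\sqrt{2N}$. Then $z\le\eta$, so both $\Delta\pm z\one_v$ lie in the cube. These two shifts change only the factors of examples that reach $v$. Such a factor $w\ge1/2$ becomes $w\pm yz/2$, and the product of the two new values is $w^2-z^2/4\ge w^2(1-z^2)$. Hence
$$\Lambda(\Delta+z\one_v)\,\Lambda(\Delta-z\one_v)\ge(1-Nz^2)\Lambda(\Delta)^2\ge\tfrac12\Lambda(\Delta)^2.$$
By the inequality of arithmetic and geometric means,
\begin{equation}\label{eq:shift}
\Lambda(\Delta+z\one_v)+\Lambda(\Delta-z\one_v)\ge\Lambda(\Delta).
\end{equation}
Let $X$ be the set of interior $\Delta$ with $|Z(\Delta)|\le3\tau$, and let $z_0=1/(J\sqrt{2N})$. The $2J$ sets $X\pm jz_0\one_v$, for $j=1,\dots,J$, lie in the cube. They are disjoint because $\kappa z_0>6\tau$. Integrating (\ref{eq:shift}) over $X$ with $z=jz_0$ and summing over $j$ gives $J\int_X\Lambda\le\int_{[0,\sigma]^s}\Lambda$.
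\end{proof}

\begin{proof}[Proof of Theorem \ref{th:find}]
Throughout, nodes have depth at most $k$, so $p(v)\ge c^k$. The {\em history} $\cH_i$ consists of the unlabeled sample and batches $1,\dots,i$. Call it {\em regular} if
\begin{enumerate}
\item[(i)] the unlabeled sample is accurate;
\item[(ii)] for each node $v$, at most $4p(v)m_i$ examples in these batches reach $v$; and
\item[(iii)] $\Pr[\Delta\text{ is not interior}\mid\cH_i]\le1/(4B)$.
\end{enumerate}
We claim that all histories are regular with probability at least $1-3\delta/4$. Condition (i) fails with probability at most $\delta/4$. For (ii), the probability that more than $2p(v)m_j$ examples of batch $j$ reach $v$ is at most $e^{-p(v)m_j/3}\le e^{-\eta^{-2}/3}$. Summed over nodes and batches this is less than $\delta/4$, and $m_1+\dots+m_i\le2m_i$. The probabilities in (iii) form a nonnegative martingale with mean at most $2s\eta/\sigma\le2\delta\,2^{-3t^2}$. By Doob's inequality, it ever exceeds $1/(4B)$ with probability at most $8B\delta\,2^{-3t^2}\le\delta/4$.

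\medskip\noindent{\em One round.}
Suppose that $\cH_{i-1}$ is regular, and that {\sc Prune} is applied with batch $i$ to a set $\cC$ determined by $\cH_{i-1}$. We claim that for any node $v$ with $T_v\in\cC$,
\begin{equation}\label{eq:round}
\Pr[T_v\text{ is discarded}\mid\cH_{i-1}]\le1/B.
\end{equation}
Leftovers are kept, so suppose that $T_v$ is in a chain, with associated function $\psi$. The history fixes $\psi$, so $Z=\frac12\langle F,\psi\rangle$ is an affine function of $\Delta$. By Lemmas \ref{lem:far}(a) and \ref{lem:prune}(a), its slope along $\one_v$ is
$$\kappa=\tfrac12\langle\psi,T_v\rangle\ge\tfrac12\left(\sqrt{c\,p(v)}-\tfrac12\sqrt{c^{k+1}}\right)\ge\tfrac14\sqrt{c\,p(v)}.$$
Take $N=4p(v)m_{i-1}\ge\eta^{-2}$, $J=4B$ and $\tau=2\sqrt{B/m_i}$. Since $m_i=B^4m_{i-1}$,
$$6\tau J\sqrt{2N}=48\sqrt{8p(v)/B},$$
which is less than $\kappa$ once $B>3\cdot10^5/c$. By Lemma \ref{lem:anti} and (iii), we have $|Z|\le3\tau$ with conditional probability at most $1/(2B)$. Given $\Delta$, batch $i$ is independent of the history. So Lemma \ref{lem:prune}(b) bounds the remaining chance of discarding $T_v$ by $Me^{-B/8}$. This is at most $1/(2B)$ for $t\ge t_0$, because $M=2^{O(t^2)}$. This proves (\ref{eq:round}).

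\medskip\noindent{\em One search.}
Fix nodes $v_0,\dots,v_d$ with $d\le t$, and consider either of the two versions of {\sc Grow}, started at $T_{v_0}$. Let $Y$ be the event that $T_{v_j}\in\Ext(T_{v_{j-1}})$ for all $j$. In both versions $Y$ is determined by $\cH_{i_0}$, and the set pruned with batch $i$ is determined by $\cH_{i-1}$.

Call a round a {\em miss} if $Y$ holds, the preceding history is regular, some $T_{v_j}$ is not yet in $\cL$, and the first such term is not added in this round. That first term is a candidate, since its predecessor is in $\cL$. By (\ref{eq:round}), each round is a miss with conditional probability at most $1/B$. Whether it is a miss is determined by the history at its end.

Suppose that $Y$ holds, all histories are regular, and $T_{v_d}$ is not output. Then each round either is a miss or adds a new $T_{v_j}$, so at least $3t$ of the $4t$ rounds are misses. This has probability at most
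\begin{equation}\label{eq:search}
2^{4t}B^{-3t}=2^{4t-3t^2}.
\end{equation}

\medskip\noindent{\em The two levels.}
For a node $v$ other than the root, let $v'$ be its nearest proper ancestor whose depth is a multiple of $t$. The set $\Ext_2(T_{v'})$ is well defined whether or not the algorithm evaluates it. Apply (\ref{eq:search}) to $\Ext_1$ and the path from $v'$ to $v$, for which $Y$ always holds. This bounds the probability that all histories are regular and $T_v\notin\Ext_2(T_{v'})$.

Next apply (\ref{eq:search}) to $\Ext_2$ and the sequence that leads from the root through $\dots,v'',v'$ to $v$. It has at most $\lceil k/t\rceil\le t$ steps, and its event $Y$ holds if none of the failures just considered occurs. There are fewer than $2s$ nodes, so the total probability of failure is at most $3\delta/4+4s\,2^{4t-3t^2}\le\delta$.
\end{proof}

It remains to assemble a tree from the list. We use dynamic programming over terms, as in \cite{MR}.

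\begin{proof}[Proof of Theorem \ref{th:main}]
Algorithm $L$ runs {\sc Find} with $k=\lceil\frac1c\ln\frac{8s}{\eps}\rceil$ and failure probability $\delta/2$, obtaining a list $\cL$. Call a tree {\em admissible} if it has at most $s$ leaves, the terms of all its nodes are in $\cL$, and its leaf values are multiples of $\eps/8$ in $[-1,1]$.

Cut the target tree at depth $k$, give the new leaves the value $0$, and round the other values toward $0$. The new leaves have total mass at most $s(1-c)^k\le\eps/8$, so the resulting tree $h^*$ has $\|h^*-F\|^2\le\eps/4$. If {\sc Find} succeeds, then $h^*$ is admissible.

Now draw $\poly(ns/(\eps\delta))$ fresh examples, and output the admissible tree $h$ of least empirical squared loss. To compute it, let $A(T,j)$ be the least loss, on the examples satisfying $T\in\cL$, of a subtree rooted at $T$ with at most $j$ leaves. This is the minimum of the best loss of a single leaf and the sums $A(T\wedge x_i,j')+A(T\wedge\neg x_i,j-j')$, where $1\le j'<j$ and both extensions are in $\cL$.

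There are at most $(O(n/\eps))^{2s}$ admissible trees. So with probability $1-\delta/2$, all their average empirical losses are within $\eps/4$ of their true losses. The true loss of a tree $g$ is $\|g-F\|^2$ plus a constant, and hence $\|h-F\|^2\le\|h^*-F\|^2+\eps/2\le\eps$.
\end{proof}

The same search learns sums of trees. Suppose that $F$ is a sum of trees with $s$ leaves in total, each leaf perturbed as in Theorem \ref{th:main}, and that $|F|\le1$ for all perturbations. Theorem \ref{th:find} applies to each tree, with the others absorbed into $F_0$. So one run with failure probability $\delta/(2s)$ lists all leaves of depth at most $k$. The deeper leaves contribute at most $s(1-c)^{k/2}$ in norm. With $k=O(\log(s/\eps))$, least squares over the list, subject to the coefficients having $\ell_1$ norm at most $s$, then achieves squared error $\eps$ in polynomial time.

\section{Noiseless labels}\label{sec:bool}

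Now the leaf values $\theta_\ell$ are independent signs, each taking either value with probability at least $\sigma$. There is no continuous shift to hide behind, and a single example may reveal a leaf. We therefore let each search see only a random half of the variables. The visible bits then leave many deep leaves possible for every example, so each of those leaves stays uncertain. One search descends a constant fraction of the remaining depth, and we then start again from each term it finds.

Let $k=\lceil\frac1c\ln\frac{8s}{\eps}\rceil$. Let $\Gamma$ be the least integer that is at least both $8k\log(2n)/(\sigma\eps\delta)$ and a sufficiently large constant depending on $c$. Put
$$b=\lceil\tfrac{30}{c}\ln\Gamma\rceil,\qquad\xi=\Gamma^{-5},\qquad\gamma=\Gamma^{-12}.$$
We run {\sc Prune} with $q,r$ as in Lemma \ref{lem:far}(b), and with
$$B=\Gamma^2,\qquad\lambda=\gamma^2c^k/9,\qquad m_*=c^{-k}\Gamma^{24\lfloor k/b\rfloor},\qquad M=2(2n)^bm_*.$$

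\myalg{{\sc Descend}$(T)$}{

Choose $2^k\Gamma$ independent uniformly random sets $V$ of variables. For each of them with $\var(T)\subseteq V$, and each $m_0\in\{1,2,4,\dots\}$ with $m_0\le c^{-k}$, do the following with fresh examples.
\begin{enumerate}
\item Draw an unlabeled sample that is accurate with probability $1-\Gamma^{-4}$. Let $\cL_0:=\{T\}$.
\item For $i=1,\dots,\lfloor k/b\rfloor$, form all terms of length at most $k$ that extend a member of $\cL_{i-1}$ by $b$ literals on variables in $V$. Let $\cL_i$ be the result of applying {\sc Prune} to them with a new batch of size $m_i=\Gamma^{24i}m_0$.
\end{enumerate}
Output the union of all these lists.}

The learner starts from $\cA=\{1\}$. It repeats $\lceil8\ln2k\rceil$ times the operation of adding {\sc Descend}$(T)$ to $\cA$ for every $T\in\cA$. It then adds to $\cA$ all terms of length at most $k$ that extend a member by at most $4b$ literals. Finally, following \cite{V}, it draws $\lceil(2|\cA|/\eps)\ln(2|\cA|/\delta)\rceil$ examples and outputs the disjunction of the members of $\cA$ satisfied by no negative example.

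We have $m_*=2^{O(k)}$. By (\ref{eq:size}), each $|\cL_i|$ is at most $2(3^kM)^q(2n+1)^r$. The logarithm of the total running time is therefore
$$O\left(\log^2(2k)\,(k+\log\Gamma\log n)\right),$$
which gives the bound in Theorem \ref{th:bool}.

Define the {\em type} of a leaf $\ell$ of depth at most $k$ to be its depth together with the power of two $w$ such that $w/2<p(\ell)\le w$. Call $\ell$ {\em typical} if, for every ancestor $a$, the leaves of its type below $a$ have total mass at least $\xi p(a)$. These notions do not depend on $\theta$. For a fixed type and a fixed depth of $a$, the leaves violating the condition have mass at most $\xi$. So the atypical leaves of depth at most $k$ have mass $O(k^3\xi)\le\eps/8$.

\begin{lemma}\label{lem:descend}
Let $\ell^*$ be a typical leaf, and let $v$ be its ancestor $H\ge4b$ levels up. Let $I=\lfloor H/(4b)\rfloor$, and let $a_i$ be the ancestor of $\ell^*$ that lies $ib$ levels below $v$. Then $T_{a_I}\in\text{\sc Descend}(T_v)$ with probability at least $1-5I\Gamma^{-4}$ over $\theta$ and the run of the algorithm.
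\end{lemma}

We prove the lemma after deducing the theorem from it.

\begin{proof}[Proof of Theorem \ref{th:bool}]
Fix a typical leaf $\ell^*$. Since $Ib\ge H/8$, each application of Lemma \ref{lem:descend} multiplies the distance to $\ell^*$ by at most $7/8$. Starting at the root, at most $\lceil8\ln2k\rceil$ applications bring the distance below $4b$. The nodes involved depend only on the tree and $\ell^*$. We may imagine the randomness for all possible calls drawn in advance, so a union bound applies. The numbers $I$ sum to at most $k$. Thus $T_{\ell^*}\in\cA$ except with probability $5k\Gamma^{-4}\le1/\Gamma$.

By Markov's inequality, the typical leaves missing from $\cA$ have mass at most $\eps/4$, except with probability $4/(\eps\Gamma)\le\delta/2$. The atypical leaves and the leaves deeper than $k$ have mass at most $\eps/8$ each. A positive leaf in $\cA$ is never eliminated, so false negatives have mass at most $\eps/2$. With probability $1-\delta/2$, every term in $\cA$ whose negative inputs have mass more than $\eps/(2|\cA|)$ is eliminated. Then false positives have mass at most $\eps/2$.
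\end{proof}

The following proof uses a Stein-type identity for resampling one leaf at a time. Its second-moment calculation is of the kind used by Chatterjee \cite{C} for spin systems.

\begin{proof}[Proof of Lemma \ref{lem:descend}]
Except with probability $e^{-\Gamma}\le\Gamma^{-4}$, one of the sets $V$ contains $\var(T_{a_I})$. Condition on this and take the first such set. It contains each other variable independently with probability $1/2$. Consider the run with this $V$ and $m_0=1/w$, where $w$ is given by the type of $\ell^*$. It suffices to show, for each $i\le I$, that $T_{a_i}$ is a candidate in round $i$ and is discarded with probability at most $4\Gamma^{-4}$.

Fix $i$, and write $a=a_i$, $p=p(a)$ and $\tau=2\sqrt{B/m_i}$. Let $\cH$ consist of $V$, the unlabeled sample, and the labels and {\em visible} bits $x_V$ of the earlier batches. Those batches contain at most $2m_{i-1}$ examples, and $\cH$ determines the chains of round $i$.

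If the unlabeled sample is accurate and $T_a$ is in a chain, let $\psi$ be its associated function. Otherwise put $\psi=T_a/\sqrt p$. Lemmas \ref{lem:far}(b) and \ref{lem:prune}(a) give $\langle\psi,T_a\rangle\ge(1-2\gamma)\sqrt p$ and $\|\psi\|\le1$. So in either case
\begin{equation}\label{eq:close}
\|\psi-T_a/\sqrt p\|\le2\sqrt\gamma.
\end{equation}
Write $Z=\frac12\langle f,\psi\rangle=\frac12\sum_\ell\theta_\ell\phi_\ell$, where the numbers $\phi_\ell=\langle\psi,T_\ell\rangle$ are determined by $\cH$. The unlabeled sample is inaccurate with probability at most $\Gamma^{-4}$, and $Me^{-B/8}\le\Gamma^{-4}$ because $\log M=O(\Gamma\log\Gamma)$. By Lemma \ref{lem:prune}(b), it remains to prove
\begin{equation}\label{eq:goal}
\Pr[|Z|\le3\tau]\le2\Gamma^{-4}.
\end{equation}

Let $S$ be the set of leaves below $a$ that have the type of $\ell^*$, so $\xi p\le|S|w\le2p$. For $\ell\in S$ define
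$$\pi_\ell(x_V)=\E[T_\ell\mid x_V],\qquad\mu_\ell=\E[\theta_\ell\mid\cH,\theta_{-\ell}],\qquad\rho_\ell=\Var(\theta_\ell\mid\cH,\theta_{-\ell}),$$
where $\theta_{-\ell}$ lists all the other leaf values. Given $\cH$, the likelihood of $\theta$ is proportional to
$$\prod\left(1+yG(x_V)\right),\qquad G=\tfrac12\E[f\mid x_V]\in[-\tfrac12,\tfrac12].$$
Negating $\theta_\ell$ changes $G$ by $\pm\pi_\ell$. Since $H\ge4bi$, we also have
\begin{equation}\label{eq:deep}
(1-c/2)^{3H/4}\le e^{-3cbi/2}\le\Gamma^{-45i}.
\end{equation}

\medskip\noindent{\em Most leaves in $S$ affect $Z$.}
Put $\phi_*=w/(4\sqrt p)$. By (\ref{eq:close}) and Cauchy--Schwarz,
$$\sum_{\ell\in S}\left|\phi_\ell-p(\ell)/\sqrt p\right|\le\E\left[T_a\left|\psi-T_a/\sqrt p\right|\right]\le2\sqrt{\gamma p}.$$
A leaf with $\phi_\ell<\phi_*$ contributes more than $\phi_*$ to this sum. There are thus at most $8\sqrt\gamma\,p/w\le8|S|/\Gamma\le|S|/4$ such leaves.

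We will also need $\phi_*\le3\tau$. The leaf $\ell^*$ is at least $3H/4$ levels below $a$, so $w/p\le2(1-c)^{3H/4}\le2\Gamma^{-45i}$. As $wm_i=\Gamma^{24i}$, it follows that $\phi_*^2\le1/m_i\le\tau^2$.

\medskip\noindent{\em Most leaves in $S$ are still uncertain.}
The path to $\ell\in S$ has at least $3H/4$ variables outside $\var(T_{a_I})$. If $j$ of them are outside $V$, then $\pi_\ell\le(1-c)^j$ everywhere. Averaging over $x$ and $V$ and using (\ref{eq:deep}) gives $\E[\pi_\ell^2]\le w\Gamma^{-45i}$.

Let $Q$ be the factor by which the likelihood changes when the true $\theta_\ell$ is negated. Given $\theta$ and $V$, we have $\E[Q]=1$, and $\E[-\ln Q]$ is the Kullback--Leibler divergence between the two laws of the earlier batches. Bounding it by the $\chi^2$ divergence, each example contributes at most $\frac43\E[\pi_\ell^2\mid V]$. Therefore
$$\E[Q-1-\ln Q]\le3m_{i-1}w\Gamma^{-45i}\le3\Gamma^{-45}.$$
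The function $Q-1-\ln Q$ is nonnegative, and it exceeds $1/6$ outside $[1/2,2]$. When $Q\in[1/2,2]$, each value of $\theta_\ell$ has conditional probability at least $\sigma/2$, so $\rho_\ell\ge\sigma$. Hence $\Pr[\rho_\ell<\sigma]\le18\Gamma^{-45}$.

Let $Y$ be the event that at least $|S|/2$ leaves in $S$ have both $\phi_\ell\ge\phi_*$ and $\rho_\ell\ge\sigma$. By Markov's inequality and the previous step, $\Pr[Y]\ge1-72\Gamma^{-45}\ge1-\Gamma^{-4}$.

\medskip\noindent{\em Anti-concentration.}
Let $\chi(z)$ be $z/(6\tau)$ truncated to $[-1,1]$, and put
$$W=\sum_{\ell\in S}\sgn(\phi_\ell)(\theta_\ell-\mu_\ell).$$
For a function $g$ of $\cH$ and $\theta$, let $\partial_\ell g$ be its value at $\theta_\ell=1$ minus its value at $\theta_\ell=-1$. Conditioning on $\cH$ and $\theta_{-\ell}$ gives
\begin{equation}\label{eq:stein}
\E[(\theta_\ell-\mu_\ell)g]=\tfrac12\E[\rho_\ell\,\partial_\ell g].
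\end{equation}
Since $\partial_\ell Z=\phi_\ell$ and $\chi$ is nondecreasing, $\sgn(\phi_\ell)\,\partial_\ell\chi(Z)$ is always nonnegative. It is at least $\phi_*/(6\tau)$ when $|Z|\le3\tau$ and $\phi_\ell\ge\phi_*$, because $\phi_*\le3\tau$. So (\ref{eq:stein}) gives
\begin{equation}\label{eq:lower}
\E[W\chi(Z)]\ge\frac{|S|\sigma\phi_*}{24\tau}\Pr[Y,\ |Z|\le3\tau]\ge\frac{\sigma\xi\sqrt p}{96\tau}\Pr[Y,\ |Z|\le3\tau].
\end{equation}

The left side is at most $\E[W^2]^{1/2}$. Each diagonal term of $\E[W^2]$ is at most $1$. By (\ref{eq:stein}), the term for $\ell\ne\ell'$ is at most $\frac12\E|\partial_\ell\mu_{\ell'}|$. Now $\mu_{\ell'}=\tanh(O_{\ell'}/2)$, where the conditional log-odds $O_{\ell'}$ is a constant plus $\partial_{\ell'}\sum\ln(1+yG)$, the sum being over the earlier examples. The second derivative of $\ln$ has magnitude at most $4$ on $[1/2,3/2]$. Hence $|\partial_\ell O_{\ell'}|\le4\sum\pi_\ell\pi_{\ell'}$, and so $\frac12|\partial_\ell\mu_{\ell'}|\le\sum\pi_\ell\pi_{\ell'}$. For each example, $\sum_{\ell\in S}\pi_\ell$ is at most $1$ and has mean at most $p$. Thus
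$$\E[W^2]\le|S|+2m_{i-1}p\le4m_{i-1}p,$$
using $|S|\le2p/w=2m_0p$. Finally, $\tau\sqrt{m_{i-1}}=2\Gamma^{-11}$ and $\sigma\xi\ge\Gamma^{-6}$, so (\ref{eq:lower}) yields
$$\Pr[Y,\ |Z|\le3\tau]\le\frac{192\,\tau\sqrt{m_{i-1}}}{\sigma\xi}\le384\,\Gamma^{-5}\le\Gamma^{-4}.$$
This proves (\ref{eq:goal}).
\end{proof}

\section{Conclusions}\label{sec:conc}

Smoothed learning of decision trees does not need independent bits or a learnable distribution. A constant amount of uncertainty in each bit keeps conjunctions far from each other's spans. A small perturbation of the leaves then makes the correct ones detectable, even by tests chosen adaptively.

Three questions remain. The first is the literal question of \cite{KT}, with random flip rates and an unperturbed tree. Our proof of Theorem \ref{th:main} uses a direction in parameter space that shifts the target by exactly the indicator of a node, and the flip rates offer no such direction. The second is whether Theorem \ref{th:main} holds for trees of logarithmic depth with no smoothness assumption, where Lemma \ref{lem:far} is false. The third is whether Theorem \ref{th:bool} can be made polynomial for constant $\sigma,\eps$ and $\delta$. Polynomial dependence on $1/\delta$ would be surprising there. A tree with $\log n$ leaves escapes the perturbation with probability at least $1/n$, so such an algorithm would learn arbitrary $(\log\log n)$-juntas from uniform examples in polynomial time.

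\end{document}
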